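# Distinguishability in Non-Markovian Decision Processes When the Behaviour Policy Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a finite-state behaviour policy, a search of the product automaton decides whether data can distinguish two Regular Decision Processes (RDPs). We ask what happens when the data are the log of a bandit algorithm. We prove that the problem is undecidable for greedy, UCB1 and KL-UCB on two arms with binary rewards, even when one candidate is a pair of fair coins. The proof uses only two properties of these rules, and shows that a finite automaton can make any rule with those properties simulate a counter machine. We then add uniform exploration at a nonincreasing rate $\varepsilon_t$ and obtain a dichotomy. The total variation distance between the candidates can be approximated by an algorithm if and only if $\sum_t\varepsilon_t^k$ diverges for every $k$. Otherwise no algorithm separates distance at most $0.01$ from distance at least $0.99$.

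## 1 Introduction

In a Regular Decision Process (Brafman and De Giacomo, 2019), a finite automaton reads the interaction history, and its state and the current action fix the law of the next observation. Murjani and Patel (2026) call two RDPs $\pi$-equivalent when no data gathered under the behaviour policy $\pi$ can tell them apart. Their algorithm PEC decides this relation for all horizons at once, provided a finite automaton determines which actions $\pi$ may take.

A policy that learns usually lacks this property. Murjani and Patel motivate their question with a freight planner who avoids a lane for one period after a late delivery. Suppose instead that the planner records the on-time rates of two lanes and ships on the better one, perhaps with a confidence bonus. This planner remembers four integers, and PEC no longer applies. We ask whether any other procedure can decide which hypotheses the planner's records will test.

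No procedure can (Theorem 7). The result holds for every rule that compares two sample means up to a small, slowly varying correction and satisfies a mild monotonicity condition. The policy is fixed in advance, so only the candidates vary. Unbounded memory alone does not cause the difficulty, since comparing total rewards in place of means gives a polynomial-time problem (Proposition 8).

Random exploration appears to be a remedy, because PEC applies again once every action has positive probability. The verdict "distinguishable" may then rest on an event of negligible probability, however, and the relevant quantity becomes the distance between the two laws of the log. We determine exactly when that distance can be approximated (Theorem 9). A rate such as $1/\log t$ suffices, and every polynomially decaying rate fails.

Both negative results come from one construction (§5). The environment stores an integer in the reciprocal of a sample mean, and reads it by counting the steps until the learner changes arm.

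## 2 Related Work

**Equivalence and distance.** The offline guarantees of Cipollone et al. (2023) assume a regular behaviour policy. Murjani and Patel (2026) characterize $\pi$-equivalence for arbitrary policies and decide it for those with regular support. They note that their search stops there, and do not address decidability beyond it. A finite-state policy turns an RDP into a labelled Markov chain. For such chains, comparing the total variation distance with a threshold is undecidable (Kiefer, 2018), but equivalence is decidable and the distance can be approximated (Chen and Kiefer, 2014). Under a bandit learner both of these positive results fail. Our approximation algorithm adapts the two-sided bounds of Chen and Kiefer.

**Computation by learning dynamics.** The closest result we know is that of Andrade et al. (2023), who prove Turing completeness of continuous-time replicator dynamics in a game with at most $\binom{76}{18}+1$ actions. Our learners run in discrete time, have two actions, and may be perturbed by exploration. The undecidability results of Madani et al. (2003) and Hanneke and Yang (2023) concern the existence of a good policy or learner, whereas our learner is fixed. Jun et al. (2018) steer UCB and $\varepsilon$-greedy by altering rewards, with an attacker that tracks the learner's statistics. A finite automaton cannot store those statistics.

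**Simulation techniques.** We encode counters by prime exponents, following Minsky (1967) and Conway (1972). Computing by straight-line motion between thresholds resembles the work of Asarin et al. (1995), and majority voting against faults goes back to von Neumann (1956). Stochastic reaction networks show a similar contrast between decidable possibility and undecidable probability (Soloveichik et al., 2008). Series criteria like ours govern simulated annealing (Hajek, 1988).

## 3 Preliminaries

### 3.1 Regular decision processes

A history is a word $h=(a_1,o_1)\cdots(a_t,o_t)$ over finite sets $A$ of actions and $O$ of observations.

**Definition 1 (RDP).** An RDP $M=(Q,q_0,\delta,e)$ has a finite state set $Q$, an initial state $q_0$, transitions $\delta:Q\times A\times O\to Q$, and emission rows $e(q,a)\in\Delta(O)$. Its likelihood is $L_M(h)=\prod_{i\le t}e(q_{i-1},a_i)(o_i)$, where $q_i=\delta(q_{i-1},a_i,o_i)$.

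A policy $\pi$ maps histories to distributions on $A$. We write $\Pi(h)$ for the product of its action probabilities along $h$.

**Definition 2 (Equivalence and distance).** $M\sim_\pi M'$ if $L_M(h)=L_{M'}(h)$ whenever $\Pi(h)>0$. Otherwise the *separating horizon* is the length of a shortest counterexample. The distance is
$$\mathrm{TV}_\pi(M,M')=1-\lim_{T\to\infty}\sum_{|h|=T}\Pi(h)\min\{L_M(h),L_{M'}(h)\}.$$

The sums are nonincreasing in $T$. The distance is the total variation between the two laws of the infinite log, and it vanishes exactly when $M\sim_\pi M'$. It is *approximable* if an algorithm, given $M,M'$ with rational emissions and a rational $\xi>0$, computes it to within $\xi$. A policy is *computable* if its probabilities can be computed to any precision.

### 3.2 Learning policies

Let $A=\{1,2\}$ and $O=\{-1,+1\}$, so that observations are binary rewards. At a history of length $t$, arm $i$ has $n_i$ pulls, total reward $s_i$ and mean $m_i=s_i/n_i$. We set $m_i=+\infty$ when $n_i=0$.

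**Definition 3 (Sample-mean rule).** A policy $\sigma$ is a *sample-mean rule* if it has two properties.

- **(R1)** If one arm has both strictly fewer pulls and a strictly higher mean, $\sigma$ plays it.
- **(R2)** There are $\eta\in(0,1]$ and a real function $\beta$ of the history such that, for each $C$, the following holds at all sufficiently long histories with $1/C\le n_2/n_1\le C$ and $|m_1|,|m_2|\le 1/2$. We have $|\beta|\le t^{-\eta}$, and any further step changes $\beta$ by at most $t^{-1-\eta}$. With
$$G=m_1-m_2+\beta,$$
$\sigma$ plays arm 1 if $G>0$ and arm 2 if $G<0$.

**Proposition 4.** Greedy, UCB1 (Auer et al., 2002) and KL-UCB (Garivier and Cappé, 2011) are sample-mean rules under any tie-breaking.

Appendix S1 gives the verification.

**Definition 5 (Exploration).** Let $\varepsilon_t\in[0,1]$ be nonincreasing. At step $t$ the policy $\sigma_\varepsilon$ *explores* with probability $\varepsilon_t$, independently of the past, by playing a uniformly random arm. Otherwise it follows $\sigma$. The schedule is *fast* if $\sum_t\varepsilon_t^k<\infty$ for some $k$, and *slow* otherwise.

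Since $t\varepsilon_t^k\le\sum_{i\le t}\varepsilon_i^k$, a schedule is fast exactly when $\varepsilon_t=O(t^{-\alpha})$ for some $\alpha>0$. In particular $\varepsilon\equiv0$ is fast.

## 4 Identifiability Under a Learning Policy

A *controller* is an RDP with deterministic emissions. It sees the selected arm and then pays $+1$ or $-1$.

A *two-counter machine* has a finite control and two counters, initially zero. At each step it reads which counters are zero, and then increments a counter or decrements a nonzero one. Its halting problem is undecidable (Minsky, 1967).

**Theorem 6 (Simulation).** Fix a sample-mean rule $\sigma$, a fast schedule $\varepsilon$ and $\xi\in(0,1)$. There is a computable map from two-counter machines $\mathcal C$ to controllers with $O(|\mathcal C|)$ states, including an absorbing state $q_H$, such that under $\sigma_\varepsilon$:

1. if $\mathcal C$ halts, $q_H$ is reached with probability at least $1-\xi$;
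2. if $\mathcal C$ does not halt, $q_H$ is reached with probability at most $\xi$;
3. if $\varepsilon\equiv0$ and $q_H$ is reached within $T$ steps with positive probability, then $\mathcal C$ halts within $T$ steps.

We prove this in §5 and draw the consequences first.

### 4.1 Exact equivalence

**Theorem 7 (Undecidability).** Let $\pi$ be any sample-mean rule, and let $M_0$ be the one-state RDP in which both arms are fair coins. It is undecidable whether a given RDP $M$ satisfies $M\sim_\pi M_0$, even if $M$ emits fair coins in all states but one. No computable function of the number of states bounds the separating horizon of the inequivalent instances.

*Proof.* Take the controller of Theorem 6 with $\varepsilon\equiv0$ and $\xi=1/2$. Until $q_H$ is reached, $M$ follows the controller's transitions as long as each observed reward is the one the controller would pay, and otherwise moves to an absorbing sink. It emits $+1$ with probability $3/4$ at $q_H$ and $1/2$ elsewhere.

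A history with $\Pi(h)>0$ that first enters $q_H$ at its last step is a run of the controller of positive probability, and conversely. If there is no such history, both likelihoods equal $2^{-|h|}$ on the support of $\pi$. If there is one, they differ a step later. Hence $M\sim_\pi M_0$ exactly when $\mathcal C$ does not halt.

When $\mathcal C$ halts, the separating horizon exceeds its running time. A computable bound on the horizon would therefore decide halting. ∎

**Proposition 8 (Linear scores).** Suppose the set of arms that $\pi$ may play is determined by the sign of a fixed integer linear function of $(s_1,n_1,s_2,n_2)$, such as $s_1-s_2$. Then $\pi$-equivalence is decidable in polynomial time.

*Proof.* One counter tracks the linear function, so $\{h:\Pi(h)>0\}$ is a fixed context-free language. By considering a shortest counterexample, $M\not\sim_\pi M'$ exactly when this language contains a history whose last observation has different probabilities in the two models, and whose earlier observations have equal positive probabilities. The product automaton, with two extra states, recognizes such histories. Emptiness of the intersection of a context-free and a regular language is decidable in polynomial time (Bar-Hillel et al., 1961). ∎

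### 4.2 The exploration threshold

If every $\varepsilon_t$ is positive, PEC decides whether the distance is zero. The size of the distance behaves differently.

**Theorem 9 (Dichotomy).** Let $\pi=\sigma_\varepsilon$ be computable, where $\sigma$ is a sample-mean rule.

1. If $\varepsilon$ is slow, $\mathrm{TV}_\pi$ is approximable.
2. If $\varepsilon$ is fast, then for every $\xi\in(0,1/2)$ no algorithm separates pairs with $\mathrm{TV}_\pi\le\xi$ from pairs with $\mathrm{TV}_\pi\ge1-\xi$. This holds even for controllers that differ in one state.

*Proof.* For part 2, take two copies of the controller of Theorem 6, one paying $+1$ at $q_H$ and the other $-1$. Their distance is the probability of reaching $q_H$.

For part 1, call a pair $(q,q')$ *closed* if the two models, started there, agree on every history. PEC decides this. Call a history closed if it leads to a closed pair, and open otherwise. Split the sum in Definition 2 as $S_T+U_T$, over closed and open histories respectively. The extensions of a closed history to any fixed length together contribute the same amount as that history. Therefore
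$$S_T\le 1-\mathrm{TV}_\pi(M,M')\le S_T+U_T .$$
Both sums are computable, so it suffices to show that $U_T$ becomes arbitrarily small.

Give $h$ the weight $\Pi(h)\sqrt{L_M(h)L_{M'}(h)}$, and let $V_T\ge U_T$ be the total weight of open histories of length $T$. Taking action $a$ at $(q,q')$ retains the fraction $\sum_o\sqrt{e(q,a)(o)\,e'(q',a)(o)}$ of the weight. This fraction is at most 1, and is less than 1 when the rows differ. Extensions of closed histories are closed or have weight zero.

Let $D=|Q||Q'|$. From an open pair, fewer than $D$ steps along positive entries of agreeing rows lead to a pair at which some action has different rows. Each action at step $t$ has probability at least $\varepsilon_t/2$. So for some $\lambda=\lambda(M,M')>0$,
$$V_{T+D}\le\bigl(1-\lambda\,\varepsilon_{T+D}^{D}\bigr)V_T .$$
The schedule is slow and monotone, so $\sum_i\varepsilon_{iD}^D=\infty$. Hence $V_{iD}\to0$. ∎

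**Remark 10 (Regret).** On a Bernoulli bandit with unequal means, exploration alone costs regret $\Omega(T\varepsilon_T)$. If $\sigma_\varepsilon$ has regret $O(T^{1-\alpha})$ for some $\alpha>0$ on even one such bandit, its schedule is fast and part 2 applies.

## 5 Simulating a Counter Machine

The controller keeps both means near a small positive number and works with
$$x=n_1/s_1,\qquad \kappa=s_2/s_1,\qquad g=n_1G .$$
Paying an arm $+1$ and then $-1$ leaves its total unchanged and dilutes its mean. About $x/2$ such pairs cancel one extra $+1$, after which the learner changes arm. The controller can thus measure $x$ modulo a constant, with bounded error. It uses $x$ as a register and $\kappa$ as a timer.

### 5.1 Constants

Decrease $\eta$ so that $\varepsilon_t\le t^{-\eta}$ for large $t$, and fix an integer $k$ with $(k+1)\eta/2>1$. Exploration is *sparse from $T$* if, for every $t\ge T$, at most $k$ steps in $[t,t+t^{\eta/2}]$ explore. For large $t$, a violation at $t$ has probability at most $(2t^{-\eta/2})^{k+1}$, which is summable. So exploration is sparse from $T$ with probability tending to 1, and almost surely it is sparse from some time on.

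Put
$$d=\lceil6/\eta\rceil,\qquad K=6^d,\qquad K^*=18^d+1,\qquad z=(2d+1)x .$$
A history is *admissible* if $x\ge x_0$, $s_1\ge x^d$ and $2\le\kappa\le K^*$, where $x_0$ is a sufficiently large constant. At such a history $n_1\ge x^7$ and $t^{\eta/2}\ge x^3$. In §§5.2–5.3, constants in $O(\cdot)$ depend only on $d$ and $k$ unless a subscript says otherwise.

### 5.2 Rounds

Each payment takes one step and goes to whichever arm the policy has selected. A test of the selected arm refers to the step awaiting payment and takes no time.

> **Settle($\ell$).** Let $i$ be the selected arm. Pay $+1$ for $\ell$ steps. Then, while arm $i$ is selected, pay a *pair*: $+1$ at this step and $-1$ at the next.
>
> **Round($w$)**, for an integer $0\le w\le2K^*$.
> 1. Run Settle(0). If arm 2 is then selected, run Settle(0) once more.
> 2. Pay $-1$.
> 3. Pay $-1$ while arm 2 is selected, at most $K^*+1$ times. Let $j$ be the number of these payments.
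> 4. Pay $-1$.
> 5. Run Settle($j+4dw$).
> 6. Run Settle($4d+2$). Let $N$ be the number of its pairs.

A round is *disturbed* if one of its steps, or the step just after it, explores. It is *clean* if neither it nor its predecessor is disturbed. The first round does not count as clean.

**Lemma 11 (Rounds).** Consider consecutive rounds, all starting at admissible histories. Suppose the first starts with $n_1\le n_2\le2K^*n_1$ and $|g|\le2$, and that exploration is sparse from then on. Let $x,z,\kappa,s_1$ be the values at the start of any one of these rounds.

(a) The round has $O(x)$ steps. It changes $s_1$ and $s_2$ by $O(1)$, and $\ln x$ by $O(1/s_1)$.

(b) If the round is clean, then
$$\Delta s_1=4d,\qquad \Delta s_2=4dw,\qquad \Delta\ln x=\frac{2+O(1/x)}{s_1},$$
$$\kappa-O(1/x)\le j\le\kappa+1+O(1/x),\qquad N=z+O(1).$$

(c) Among up to $\lceil x\rceil$ consecutive rounds beginning with this one, at most $3k+1$ are not clean.

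*Proof.* We carry the inductive hypothesis that each round starts with $n_1\le n_2\le2K^*n_1$ and with a value $g_0$ of $g$ satisfying $|g_0|\le\sqrt x$. Freeze $\theta=1/x$, $n=n_1$ and $\rho=n_1/n_2$ at the start of the round, and write $g=nG$ during it.

*Effect of a payment.* Initially $m_1=\theta$ and $m_2=\kappa\rho\theta\le K^*\theta$. During the next $x^2$ steps the means change by $O(\theta^2)$ and the counts by factors $1+O(\theta^2)$, so (R2) applies throughout. It gives $|m_1-m_2|\le|G|+|\beta|=O(\theta^2)$ at the start, and hence $\rho=1/\kappa+O(\theta)$.

A payment $o$ to arm $i$ changes $m_i$ by $(o-m_i)/(n_i+1)$ and changes $n\beta$ by $O(\theta^2)$. During these steps, therefore,
$$\Delta g=\begin{cases}o-\theta+O(\theta^2)&\text{for arm 1},\\ -\rho\,(o-\theta)+O(\theta^2)&\text{for arm 2}.\end{cases}\tag{1}$$
Call $g$ the lead of arm 1 and $-g$ the lead of arm 2. An arm selected without exploration has nonnegative lead.

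*Arbitrary rounds.* Call a pair *sound* if neither of its steps explores. Its first payment makes the selected arm's lead positive, so both payments go to that arm. By (1), a sound pair lowers a nonnegative lead by an amount between $\theta/K^*$ and $3\theta$. It leaves $s_1$ and $s_2$ unchanged.

By sparsity, at most $k$ pairs in these $x^2$ steps are unsound, and a round makes $O(1)$ payments outside pairs. Thus $|g|\le|g_0|+O(1)$ throughout, and each call of Settle makes $O((1+|g_0|)x)$ pairs. The round ends within $O((1+|g_0|)x)<x^2$ steps and changes $s_1,s_2$ by $O(1)$.

*Undisturbed rounds.* Each call of Settle now pays a single arm and ends with the other arm selected. The lead of the paid arm is nonnegative before the last pair and nonpositive after it, so the call ends with $g=O(\theta)$. In particular, line 1 ends with arm 1 selected and $g=O(\theta)$.

Line 2 gives $g=-1+O(\theta)$. Each payment in line 3 adds $1/\kappa+O(\theta)$, so arm 1 is selected again within the allowed number of payments. Since $g\le0$ before the last of them and $g\ge0$ after it, we obtain the bounds on $j$ in (b), and also $g\le1/2+O(\theta)$.

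Line 4 therefore makes $g$ negative. Line 5 pays arm 2 and ends with $g=O(\theta)$. In line 6, $g$ rises to $4d+2+O(\theta)$ and returns to $O(\theta)$ in decrements of $2\theta+O(\theta^2)$. Hence $N=(2d+1)x+O(1)$. The round ends with arm 2 selected and $g=O(\theta)$.

*Closing the induction.* Any $2k+1$ consecutive rounds fit in one sparsity window, and an exploring step disturbs at most two rounds. So at most $2k$ consecutive rounds are disturbed. Each adds $O(1)$ to $|g|$, while an undisturbed round resets it to $O(\theta)$. Hence $g_0=O(1)$ in every round. Each round also ends with $n_2/n_1=\kappa+O(\theta)$. This preserves the inductive hypothesis and proves (a).

A clean round starts with arm 2 selected, so arm 1 is paid only in lines 2, 4 and 6. This gives the stated values of $\Delta s_1$ and $\Delta s_2$, and $\Delta n_1=2N+O(1)=(4d+2)x+O(1)$. Substituting into $\ln x=\ln n_1-\ln s_1$ proves (b).

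For (c), the rounds in question, their predecessor and the following step take $O(x^2)$ steps. At most $k$ of these explore, and each prevents at most three rounds from being clean. The first round of the whole sequence accounts for the additional one. ∎

### 5.3 Multiplication

A *batch* consists of $6k+3$ rounds with the same $w$. It *passes* a test on $j$ or $N$ if a majority of its rounds do. By Lemma 11(c) most of its rounds are clean, so its verdict is that of some clean round.

Given constants $c$ and $B$, with $B$ an integer, a history *encodes* the integer $y$ if
$$|z-B(y-1)|\le c,\qquad |\kappa-K|\le c/x,\qquad s_1\ge x^{d+1}.$$
The offset $y-1$ makes a multiplication of $z$ fall short of its target, so that the error can be removed by increasing $z$ further. For $r\in\{2,3,5/2,5/3\}$, let $K'=r^dK$. This is an integer with $K<K'<K^*$.

> **Multiply($r$).**
> - *Up.* Run batches with $w=K+K'$ until one passes $j>K'$.
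> - *Down.* Run batches with $w=0$ until one passes $j\le K$.
> - *Align.* Run one batch with $w=K$. Let $y'$ be the most frequent residue modulo 6 of the integer nearest to $N/B+r$. Then run batches with $w=K$ until one passes $\bigl(N-B(y'-1)\bigr)\bmod 6B<3B$.

The procedure uses $N$ only modulo $6B$, so it needs finite memory.

**Lemma 12 (Multiplication).** There are constants $c$, $B$ and $y_{\min}$ with the following property. Suppose a sequence of rounds as in Lemma 11, possibly empty, ends at a history encoding $y\ge y_{\min}$, and $ry$ is an integer. If Multiply($r$) is run next, all its rounds start at admissible histories. It ends at a history encoding $ry$, with $y'\equiv ry\pmod 6$.

*Proof.* We choose $c$ first, then $B$, then $y_{\min}$. Let $\bar s,\bar x,\bar z$ be the initial values of $s_1,x,z$, and put
$$\Phi=\ln x-\frac{\ln s_1}{2d},\qquad \Psi_w=s_2-ws_1 .$$
By Lemma 11, a clean round changes $\Phi$ by $O(1/(xs_1))$ and preserves $\Psi_w$. Any other round changes them by $O(1/s_1)$ and $O(1)$ respectively.

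We follow the procedure for as long as
$$2\le\kappa\le K^*\quad\text{and}\quad s_1\le4^{2d}\bar s.\tag{2}$$
We claim that its rounds start at admissible histories, and that after $\nu$ rounds
$$s_1=\bar s+4d\nu+O(\bar s/\bar x),\qquad z=\bar z\,(s_1/\bar s)^{1/(2d)}+O(1),\tag{3}$$
while $\Psi_w$ varies by $O(\bar s/\bar x)$ within each phase.

Suppose the earlier rounds started at admissible histories with $x\ge\bar x/2$ and $s_1\ge\bar s/2$. By Lemma 11(c), $O(1+\nu/\bar x)$ of them were not clean. Thus $s_1=\bar s+4d\nu+O(1+\nu/\bar x)$, and (2) forces $\nu=O(\bar s)$. Summing the increments shows that $\Phi$ has changed by $O(1/\bar x)$, and yields (3) and the bound on $\Psi_w$. In turn, (3) gives $\bar x/2\le x\le5\bar x$ and $s_1\ge\bar s/2\ge(5\bar x)^d$ for the next round. This proves the claim, with constants independent of $c$ and $B$.

*Up.* The bound on $\Psi_w$ gives
$$\kappa=K+K'-K'\bar s/s_1+O_c(1/\bar x).$$
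A clean round fails the test when $\kappa<K'-O(1/\bar x)$ and passes it when $\kappa>K'+O(1/\bar x)$. A batch changes $\kappa$ by $O(1/\bar s)$. Since $s_1$ grows according to (3), the phase ends, with
$$\kappa=K'+O(1/\bar x),\qquad s_1=r^d\bar s\,(1+O_c(1/\bar x)).$$

*Down.* Now $\kappa=K'r^d\bar s/s_1+O_c(1/\bar x)$. In the same way, the phase ends with
$$\kappa=K+O(1/\bar x),\qquad s_1=r^{2d}\bar s\,(1+O_c(1/\bar x)).$$
The error in $\kappa$ comes from the stopping test alone, so it does not depend on $c$. By (3),
$$z=r\bar z+O_c(1)=B(ry-r)+O_c(1).$$

*Align.* Take $B$ large in terms of $c$. Every clean round of the first batch has $|N/B+r-ry|<1/2$, so $y'\equiv ry\pmod6$.

Put $Z=B(ry-1)$. Since $2/3\le r-1\le2$, at this point $-5B/2\le z-Z\le-B/2$. By (3), $z$ is within $O(1)$ of an increasing function of $\nu$, and one batch changes $z$ by less than 1. While $|N-Z|<3B$, the test says exactly that $N\ge Z$. Clean rounds have $N=z+O(1)$, so the phase ends with $z=Z+O(1)$. The bound on $\Psi_K$ keeps $\kappa=K+O(1/\bar x)$.

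The constants in these last two estimates depend on neither $c$ nor $B$. As $x\le5\bar x$, they determine a choice of $c$ for which the first two conditions for encoding $ry$ hold.

Finally, as $y\to\infty$ with $c,B$ fixed, the procedure multiplies $s_1$ by $r^{2d}+o(1)$ and $x$ by $r+o(1)$. This preserves $s_1\ge x^{d+1}$. Throughout, $K-o(1)\le\kappa\le K'+o(1)$ and $s_1\le(3^{2d}+o(1))\bar s$, so (2) never fails. ∎

### 5.4 Initialization

**Lemma 13 (Start).** For every $\theta\in(0,1/4]$ there is a deterministic payment rule, with unbounded memory, under which almost surely $n_2/n_1\to K$, $m_1,m_2\to\theta$, and $|g|\le2$ infinitely often.

*Proof.* Put $\gamma=\eta/2$, $K_1=1$, $K_2=K$, $u_i=n_i/K_i$ and
$$f_i(n)=\theta n+\frac{K_i^\gamma\, n^{1-\gamma}}{2K}.$$
Pay the selected arm $i$ the reward $-1$ if this leaves $s_i\ge f_i(n_i)$, and $+1$ otherwise. The increments of $f_i$ lie in $(0,1]$, so $0\le s_i-f_i(n_i)<2$ at all times. For $n_i\ge1$ this reads
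$$0\le m_i-\theta-\frac{u_i^{-\gamma}}{2K}<\frac2{n_i}.$$

Fix $\alpha>0$, and suppose $u_{i'}-u_i\ge\alpha t$ with $t$ large. We show that $\sigma$ plays $i$. If $n_i=0$, this is (R1). Otherwise the mean value theorem gives
$$m_i-m_{i'}\ge\frac{\alpha\gamma}{2K}\,t^{-\gamma}-\frac{2}{\alpha t}>t^{-\eta}.$$
If $n_i<n_{i'}$, (R1) applies. If not, both counts are at least $\alpha t$ and both means are $\theta+o(1)$, so (R2) applies.

It follows that $|u_1-u_2|$ exceeds $\alpha t$ by at most a constant plus the number of exploring steps. That number is almost surely $o(t)$, by sparsity. Since $\alpha$ is arbitrary, $n_2/n_1\to K$, and so $m_1,m_2\to\theta$.

Each arm is then played without exploration infinitely often. So there are infinitely many consecutive histories whose values of $G$ have product at most zero. At the first history of such a pair, $|G|$ is at most its one-step change. For large $t$ this is at most $3/(2n_1)+t^{-1-\eta}\le2/n_1$. ∎

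### 5.5 Proof of Theorem 6

Choose a power of five $y_*\ge y_{\min}$ large enough that $\theta=(2d+1)/(B(y_*-1))\le1/4$. Choose $T_0$ so that exploration is sparse from $T_0$ with probability at least $1-\xi/2$.

Under the rule of Lemma 13, almost surely $z\to B(y_*-1)$, $\kappa\to K$ and $s_1\to\infty$. So there is almost surely a first time $\tau\ge T_0$ at which the history encodes $y_*$ and satisfies $|g|\le2$ and $n_1\le n_2\le2K^*n_1$. Choose $T_1$ with $\Pr(\tau\le T_1)\ge1-\xi/2$.

The controller first applies that rule, storing the entire history. If $\tau>T_1$, it enters an absorbing sink at time $T_1$. This part is a finite tree that does not depend on $\mathcal C$, so it is a constant of the reduction.

From time $\tau$ the controller simulates $\mathcal C$. Counter values $(y_1,y_2)$ are represented by $y=2^{y_1}3^{y_2}5^{y_3}$, where $y_3$ is irrelevant. The controller stores the control state of $\mathcal C$ and the residue $y\bmod6$, which tells it which counters are zero. It increments a counter with Multiply(2) or Multiply(3), and decrements one with Multiply(5/2) or Multiply(5/3). It enters $q_H$ when the stored control state is halting. It has $O(|\mathcal C|)$ states and is computable from $\mathcal C$.

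The value $y$ only increases. If $\tau\le T_1$ and exploration is sparse from $T_0$, Lemma 12 therefore shows by induction that every step of $\mathcal C$ is simulated correctly in finite time. This event has probability at least $1-\xi$, which proves parts 1 and 2.

If $\varepsilon\equiv0$, exploration is always sparse. Every run then enters the sink or simulates $\mathcal C$ correctly, and each simulated step takes at least one payment. This proves part 3. ∎

## 6 Limitations

The results concern the worst case at unbounded horizon. The simulation is extremely slow, and it says nothing about how hard typical candidates are to separate. The reduction is computable for each fixed policy, and we do not claim uniformity in the policy. We treat two arms only. Definition 3 does not cover Thompson sampling, constant-step-size averages, or rules that update only between long phases. Thompson sampling has full support, so PEC decides its equivalence problem, but we do not know whether its distance is approximable.

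## 7 Conclusion

We have asked whether distinguishability of two RDPs remains decidable when their data are collected by a bandit learner. It fails already for the comparison of two sample means, because a finite automaton can use those means to run any counter machine. Uniform exploration makes the distance approximable exactly when its rate is not $O(t^{-\alpha})$ for any $\alpha>0$. Within this family of learners, a general certificate of what the log can distinguish is therefore incompatible with regret $O(T^{1-\alpha})$.

## References

- G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023. arXiv:2202.11871.
- E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 1995.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
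- Y. Bar-Hillel, M. Perles and E. Shamir. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 1961.
- R. Brafman and G. De Giacomo. Regular decision processes: a model for non-Markovian domains. *IJCAI*, 2019.
- T. Chen and S. Kiefer. On the total variation distance of labelled Markov chains. *CSL-LICS*, 2014. arXiv:1405.2852.
- R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.
- J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference, Boulder*, 1972.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 1988.
- S. Hanneke and L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.
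- K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.
- O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.
- D. Soloveichik, M. Cook, E. Winfree and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 2008.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

## Supplementary Materials

### S1 Proof of Proposition 4

Let $\mu_i=(1+m_i)/2$ and $v_i=\sqrt{\ln t/n_i}$. Each rule plays an untried arm if there is one, and otherwise an arm of largest index. The three indices are
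$$\mu_i,\qquad \mu_i+\sqrt2\,v_i,\qquad \max\{p\le1:\mathrm{kl}(\mu_i,p)\le v_i^2\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Each index is strictly increasing in $\mu_i$ and nonincreasing in $n_i$, which gives (R1).

For $\mu$ near $[1/4,3/4]$ and small $v\ge0$, each index has the form $\mu+v\,\varphi(\mu,v)$ with $\varphi$ smooth. For the first two, $\varphi$ is constant. For KL-UCB this follows from the implicit function theorem, because $\operatorname{sign}(p-\mu)\sqrt{\mathrm{kl}(\mu,p)}$ is smooth, vanishes at $p=\mu$, and has positive $p$-derivative there.

Take $\beta=2v_1\varphi(\mu_1,v_1)-2v_2\varphi(\mu_2,v_2)$, so that $G$ is twice the difference of the indices. In the range covered by (R2), $v_i=O(\sqrt{\ln t/t})$. One step changes $\mu_i$ by $O(1/t)$ and $v_i$ by $O(v_i/t)$. Hence $\beta=O(t^{-1/2}\sqrt{\ln t})$, and its increments are $O(t^{-3/2}\sqrt{\ln t})$. So (R2) holds with $\eta=1/3$. ∎
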